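# The Bandwidth Threshold for Tracking Least Squares Solutions of Time-Varying Linear Algebraic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine the bandwidth that a network needs to track the least squares solution of a time-varying linear algebraic equation in $n$ unknowns. The rows of the equation are spread over the agents. Each agent broadcasts $\bar n$ real numbers per communication cycle, computed by continuous maps. Every $P$ cycles, the coefficient matrix and the observation vector are replaced by arbitrary new ones. We prove that, on every connected graph, tracking with arbitrarily small error and a fixed delay is possible if $P\bar n>n$ and impossible if $P\bar n<n$. The delay depends on neither the conditioning nor the accuracy. In the long run, solving an equation therefore costs exactly as much as transmitting its solution. The same rate is achievable for smooth strongly convex minimization. By contrast, order $n^2$ numbers per equation are needed without interaction, or to estimate the extreme eigenvalues of the normal matrix. These results concern the dimension of packets, not their precision.

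## I. Introduction

Networks that estimate parameters, fit models or identify systems must solve linear algebraic equations (LAEs) whose rows are held by different agents. New data often keep arriving, so the network faces a stream of LAEs. Distributed algorithms are available for consistent equations [2] and for least squares (LS) solutions of inconsistent ones [3], [4]. In each iteration they exchange at least one vector of the same dimension $n$ as the solution.

When a packet holds only $\bar n<n$ numbers, such an exchange takes about $n/\bar n$ communication cycles. For consistent equations, the works [5], [6] let agents transmit partial or scalar views of their states. Liu [1] obtained an LS algorithm in which each agent broadcasts one portion of its guessed solution per cycle, in a periodic order. That paper also treats a time-varying observation vector. Its tracking error is proportional to the variation per step, as is usual in dynamic average consensus [7]. These results show that small packets suffice for convergence. They leave open the question behind scheduling: *how many LAEs can a network solve per unit time with packets of a given dimension?*

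Two standard approaches give upper bounds on the cost of one LAE. Accelerated iterations exchange $O(\kappa\log(1/\epsilon))$ vectors, where $\kappa$ is the condition number of the coefficient matrix and $\epsilon$ is the accuracy. Alternatively, the agents can sum their normal equations, which have $n(n+3)/2$ entries.

Known lower bounds suggest that little more is possible. Arjevani and Shamir [8] show that acceleration is round-optimal for methods whose local operations are confined to certain spans. In Abelson's model of real-valued messages [9], Luo and Tsitsiklis [10] study the exact computation of one entry of the inverse of a sum of two private matrices. They prove an $\Omega(n^2)$ bound for a class of algebraic protocols. Bit complexity, studied in [11], [12], is a different resource, about which we prove nothing.

We show that the long-run cost is $n$ numbers per agent and per LAE. We allow every algorithm whose packets are continuous functions of the sender's data and of the packets it has received. This class contains the algorithm of [1]. Some regularity is necessary, since otherwise one real number could encode all the data.

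The closest earlier work is by Krieg, Novak and Ullrich [13]; see also [14]. They recover a vector in $\mathbb R^m$ to any accuracy from $\lceil\log_2m\rceil+1$ adaptive continuous measurements, by bisecting over the dimensions of the faces of a fine grid. We borrow the use of such a grid. Their choice of each measurement depends discontinuously on the earlier results, which our model forbids. As they note, no continuous algorithm can perform their task. Our main observation is that a *failed guess of a solution* can take the place of this branching.

The argument that each step either succeeds or halves a potential resembles those in [15], [16]. Measuring the cost of verifying a solution by a dimension goes back to the theory of message spaces [17]. Amortized communication was studied for bits in [18].

Our contributions are as follows.

1. We prove that, on every connected graph, $J$ unrelated LAEs can be solved to any accuracy in $(1+o(1))Jn/\bar n$ cycles as $J\to\infty$, and that $Jn/\bar n$ cycles are necessary. The upper bound is uniform in the conditioning and the accuracy, and covers inconsistent and rank-deficient equations.
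2. We deduce the threshold $P\bar n=n$ for tracking an LAE that changes arbitrarily every $P$ cycles. Above the threshold, the delay, measured in samples, is logarithmic in $n$.
3. We obtain the same rate for arbitrary contractions, and hence for smooth strongly convex minimization.
4. We prove that two closely related tasks cost order $n^2$ numbers per LAE in the same model. Continuous packets thus cannot simply carry the data.

Section II formulates the problem. Section III presents an algorithm for distributed fixed points, and Section IV applies it to LAEs and proves the lower bounds. Section V treats tracking. Section VI contains the technical lemmas, and Section VII concludes.

## II. Preliminaries

*Notations.* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $A^\dagger$ for the pseudo-inverse. The projection onto a compact convex set $\mathcal C$ is $\Pi_{\mathcal C}$. We put $\operatorname{sat}(t):=\min\{1,\max\{0,t\}\}$. For a vector $a$, let $\nu(a)$ be the number of its entries that are not integers.

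We use the Borsuk–Ulam theorem [19] in the following form. If $f$ is a continuous map from the unit sphere of an $N$-dimensional normed space to $\mathbb R^{N'}$ with $N'<N$, then $f(z)=f(-z)$ for some $z$.

*Graph theory.* The communication graph $G$ is fixed, undirected and connected. It has $p\ge2$ vertices and diameter $D\le p-1$. The neighbors of agent $i$ form the set $\mathcal N(i)$.

*Problem formulation.* Fix a packet dimension $1\le\bar n\le n$ and put $\tau:=n/\bar n$.

**Definition 1.** In a *continuous algorithm* with $K$ cycles, agent $i$ broadcasts in cycle $k\le K$ the packet
$$\zeta_i(k)=f_{i,k}\Big(\text{data of agent }i,\ \{\zeta_v(k')\}_{v\in\mathcal N(i),\,k'<k}\Big)\in\mathbb R^{\bar n}.$$
After cycle $K$ it produces an output by a map $f_{i,K+1}$ of the same arguments. All the maps $f_{i,k}$ are continuous. They may depend on $G$ and on the parameters of the problem.

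An LAE $Ax=b$ is obtained by stacking blocks $A_i\in\mathbb R^{m_i\times n}$ and $b_i\in\mathbb R^{m_i}$, where agent $i$ knows only $(A_i,b_i)$. Zero rows are allowed, and we take $m_i\ge n$. For $\sigma\in(0,1/2]$, call the LAE *$\sigma$-admissible* if $\|A_i\|\le1$ and $\|b_i\|\le1$ for all $i$, and every nonzero singular value of $A$ is at least $\sigma$. Every LAE is admissible for some $\sigma$ after scaling. The target is the minimum-norm LS solution $A^\dagger b$.

**Problem 1.** Given $J$ arbitrary $\sigma$-admissible LAEs, every agent must output all $J$ targets, each with error at most $\epsilon$.

Let $K^*(J)$ be the least $K$ such that, for every $\sigma$ and every $\epsilon>0$, some continuous algorithm with $K$ cycles solves Problem 1.

## III. A guess-and-test algorithm for distributed fixed points

### A. Intuition and algorithm formulation

We first treat a more general problem. Let $\Theta\subset\mathbb R^d$ be compact and convex with $0\in\Theta$, and let $\rho\in(0,1)$. For $\theta\in\Theta$, let $F_\theta:\mathbb B\to\mathbb B$ be $\rho$-Lipschitz, with $F_\theta(x)$ jointly continuous in $(\theta,x)$.

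**Problem 2.** Agent $i$ holds $\theta_{i1},\dots,\theta_{iJ}\in\Theta$. For each $j$, every agent must output, with error at most $\epsilon$, the unique solution $x_j^*\in\mathbb B$ of
$$x=\frac1p\sum_{i=1}^pF_{\theta_{ij}}(x).$$

Checking a solution is cheap. Suppose each agent names a vector $g_i$, the network computes their average $x$, and each agent finds that $g_i=F_{\theta_{ij}}(x)$. Then $x=x_j^*$. The difficulty is to find the $g_i$.

We let each agent derive its guess from the fractional parts of its finely scaled data, in a way that makes a wrong guess useful. A wrong guess allows the agent to round about half of its remaining fractional entries. After logarithmically many wrong guesses, nearly all its entries are integers. Its data for all $J$ problems can then be published in a short message, and it no longer needs to guess. Hence only a few steps can fail.

Fix an integer $W\ge4$. Each step works on $W$ problems at once, placed in *slots* $\ell=1,\dots,W$. Put
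$$N:=Wn,\qquad M:=Jd,\qquad T:=\lceil\log_2M\rceil,\qquad \delta:=(1-\rho)\epsilon/6.$$
By uniform continuity, there is a grid size $h>0$ such that
$$\|\theta-\theta'\|\le h\sqrt d\quad\Longrightarrow\quad\sup_{x\in\mathbb B}\|F_\theta(x)-F_{\theta'}(x)\|\le\delta.\tag{1}$$
Choose an integer $B\geq1$ with $\Theta/h\subset[-B,B]^d$. Section VI supplies three tools.

- Lemma 1 gives a continuous *guess* $g:\mathbb R^M\to\mathbb B^W$ and a continuous *rounding* $r:\mathbb R^M\times\mathbb B^W\to\mathbb R^M$. Rounding keeps each entry between its floor and its ceiling, and
$$\|y-g(a)\|\ge\delta\quad\Longrightarrow\quad\nu(r(a,y))-N<\tfrac12\big(\nu(a)-N\big).\tag{2}$$
- Lemma 2 gives continuous maps $\operatorname{enc}:\mathbb R^M\to\mathbb R^{4N+1}$ and $\operatorname{dec}:\mathbb R^{4N+1}\to\mathbb R^M$. They satisfy $\operatorname{dec}(\operatorname{enc}(a))=a$ whenever $a\in[-B,B]^M$ and $\nu(a)\le N$.
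- Lemma 3 gives schedules for summing vectors over the network. The approximate schedule uses each agent's bandwidth only once per entry, up to a latency term.

A continuous algorithm cannot branch on whether a step succeeded. We therefore record progress by a real-valued *pointer* $\pi$. Problem $j$ has activity
$$\alpha_j(\pi):=\operatorname{sat}\big(\min\{j-\pi+1,\ \pi+W-1-j\}\big).$$
The activity equals $1$ for $j\in[\pi,\pi+W-2]$ and vanishes outside $(\pi-1,\pi+W-1)$. In particular, problems with positive activity are distinct modulo $W$. Similarly, a weight $\omega_i\in[0,1]$ records how far the network relies on the published data of agent $i$.

**Algorithm 1 (guess and test).**

*Initialization.* Agent $i$ sets $a_i=(\theta_{i1},\dots,\theta_{iJ})/h\in\mathbb R^M$ and a counter $c_i=0$. All agents set $\pi_0=0$, and $\omega_v=0$, $\hat\theta_{vj}=0$ for all agents $v$ and problems $j$.

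For $s=1,\dots,S$, where $S:=\lceil J/(W-3)\rceil+p(T+W+1)$, each agent $i$ does the following.

1. *Fill the slots.* Put $\vartheta_{i\ell}=\sum_{j\equiv\ell\ (\mathrm{mod}\ W)}\alpha_j(\pi_{s-1})\,\theta_{ij}\in\Theta$. For every $v$, form $\hat\vartheta_{v\ell}$ from the $\hat\theta_{vj}$ in the same way.
2. *Guess.* Put $g_i=g(a_i)$. By Lemma 3(b), obtain a vector $\bar g_i$ within $(1-\rho)\delta$ of $\frac1p\sum_v(1-\omega_v)g_v$.
3. *Form candidates.* For each slot $\ell$, let $x^s_{i\ell}$ be the fixed point of
$$x\mapsto\Pi_{\mathbb B}\Big(\bar g_{i\ell}+\frac1p\sum_v\omega_vF_{\hat\vartheta_{v\ell}}(x)\Big).\tag{3}$$
4. *Test and round.* Put $y_{i\ell}=F_{\vartheta_{i\ell}}(x^s_{i\ell})$ and $e_i=(1-\omega_i)\|y_i-g_i\|$. Replace $a_i$ by $r(a_i,y_i)$, and add $\operatorname{sat}(e_i/\delta-1)$ to $c_i$.
5. *Advance.* Learn $e=\max_ve_v$ by broadcasting, for $D$ cycles, the largest value seen so far. Put $\pi_s=\pi_{s-1}+(W-3)\operatorname{sat}(3-e/\delta)$.
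6. *Publish, if $W$ divides $s$.* Set $\omega_i=\operatorname{sat}(c_i-T)$. Make $\omega_i$ and $\operatorname{enc}(a_i)$ known to all agents by an exact sum of vectors with disjoint supports, using Lemma 3(a). Let $\hat\theta_{vj}$ be the projection onto $\Theta$ of the $j$-th block of $h\operatorname{dec}(\operatorname{enc}(a_v))$.

*Output.* Let $\lambda_{sj}$ be the length of $[\pi_{s-1},\pi_s]\cap[j-1,j]$, and let $\ell(j)$ be the slot congruent to $j$. For problem $j$, agent $i$ outputs $\sum_s\lambda_{sj}\,x^s_{i\ell(j)}$.

### B. Accuracy guarantee

**Theorem 1.** *For every $\epsilon>0$, Algorithm 1 is a continuous algorithm that solves Problem 2. Its number of cycles is at most*
$$K_d(J,W):=\tau\,(W+13p)\left(\frac{J}{W-3}+p\big(W+3+\log_2(Jd)\big)\right).\tag{4}$$

*Proof.* The map (3) is a $\rho$-contraction of $\mathbb B$ that depends continuously on its parameters. Its fixed point therefore exists, is unique and is continuous in those parameters. All other operations are continuous, and the schedule does not depend on the data. The quantities $\pi_s$, $\omega_v$ and $\hat\theta_{vj}$ are the same at all agents.

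*Published data are accurate whenever they are used.* Suppose $\omega_v>0$. At the latest publication we had $c_v>T$. The counter grows by at most $1$ per step, and only if $\|y_v-g_v\|>\delta$. So the premise of (2) had held at least $T$ times. Rounding leaves integers unchanged, so $\nu(a_v)$ never increases. Consequently
$$\nu(a_v)-N<M2^{-T}\le1,$$
that is, $\nu(a_v)\le N$. Every entry of $a_v$ remains between the floor and the ceiling of its initial value. Thus $a_v\in[-B,B]^M$, decoding is exact, and $\|\hat\theta_{vj}-\theta_{vj}\|\le h\sqrt d$. By (1), at all times,
$$\omega_v\sup_{x\in\mathbb B}\|F_{\hat\theta_{vj}}(x)-F_{\theta_{vj}}(x)\|\le\delta\qquad\text{for all }v,j.\tag{5}$$

*The pointer passes $J$.* When $c_v$ first reaches $T+1$, it is below $T+2$. At most $W-1$ further steps occur before the next publication. From then on $\omega_v=1$, so $e_v=0$ and $c_v$ stays constant. Hence $c_v<T+W+1$ throughout.

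If the pointer advances by less than $W-3$ in some step, then $e_v>2\delta$ for some $v$, and $c_v$ grows by exactly $1$. There are at most $p(T+W+1)$ such steps. By the choice of $S$, we obtain $\pi_S\ge J$. Therefore $\sum_s\lambda_{sj}=1$ for every $j\le J$.

*Every candidate with positive weight is accurate.* Suppose $\lambda_{sj}>0$, and write $\ell=\ell(j)$. Then $\pi_{s-1}<j<\pi_{s-1}+W-2$. So in step $s$ we have $\vartheta_{v\ell}=\theta_{vj}$ and $\hat\vartheta_{v\ell}=\hat\theta_{vj}$ for all $v$. Since the pointer moved, we also have $e_v<3\delta$ for all $v$.

Let $x^\circ\in\mathbb B$ be the fixed point of
$$x\mapsto\frac1p\sum_v\Big((1-\omega_v)g_{v\ell}+\omega_vF_{\hat\theta_{vj}}(x)\Big).$$
This map sends $\mathbb B$ into itself. It differs from the map (3) of any agent by at most $(1-\rho)\delta$. Hence $\|x^s_{v\ell}-x^\circ\|\le\delta$ for all $v$, and
$$(1-\omega_v)\|g_{v\ell}-F_{\theta_{vj}}(x^\circ)\|\le e_v+\rho\delta\le4\delta.$$
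Together with (5), this gives
$$\Big\|x^\circ-\frac1p\sum_vF_{\theta_{vj}}(x^\circ)\Big\|\le5\delta.$$
By contraction, $\|x^\circ-x_j^*\|\le5\delta/(1-\rho)$. Thus $\|x^s_{i\ell}-x_j^*\|\le6\delta/(1-\rho)=\epsilon$. The output is a convex combination of such candidates, so it has error at most $\epsilon$.

*Number of cycles.* By Lemma 3(b), items 2 and 5 together take at most $W\tau+3D\le(W+3p)\tau$ cycles per step. A publication sums vectors of dimension $p(4N+2)$. By Lemma 3(a), it takes at most
$$2p(4N+2)/\bar n+2D\le10pW\tau$$
cycles. There are at most $S/W$ publications. The total is at most $S(W+13p)\tau$, which is bounded by (4). ∎

For fixed $p,n,d$, the choice $W=\lceil J^{1/3}\rceil+3$ gives
$$K_d(J,W)=J\tau+O(J^{2/3}).\tag{6}$$
The dimension $d$ of the data does not appear in the leading term. We can therefore dispense with the parametrization altogether.

**Corollary 1.** *Fix $\rho\in(0,1)$ and $\epsilon>0$. Suppose each agent holds $J$ arbitrary $\rho$-Lipschitz maps of $\mathbb B$ into itself, with the topology of uniform convergence. A continuous algorithm finds the fixed points of the $J$ averaged maps to accuracy $\epsilon$ in $(1+o(1))J\tau$ cycles.*

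*Proof.* By the Arzelà–Ascoli theorem, the set of these maps is compact. Cover it by open balls of radius $(1-\rho)\epsilon/2$ with centers $F^1,\dots,F^d$. Let $\theta(F)$ be a continuous partition of unity subordinate to this cover. Put
$$\Theta=\Big\{\theta\ge0:\sum_t\theta_t\le1\Big\},\qquad F_\theta=\sum_t\theta_tF^t.$$
Replacing each $F$ by $F_{\theta(F)}$ moves each fixed point by at most $\epsilon/2$. Apply Theorem 1 with accuracy $\epsilon/2$, and use (6). ∎

For example, let $\phi_i$ be $L$-smooth and $\mu$-strongly convex, with $\mu<L$ and $\|\nabla\phi_i(0)\|\le\mu$. The map $x\mapsto x-\nabla\phi_i(x)/L$ is a $(1-\mu/L)$-contraction of $\mathbb B$. Thus minimizing $\sum_i\phi_i$ to any accuracy has a long-run cost of one $n$-vector per agent.

## IV. The number of cycles for least squares

### A. The optimal rate

**Theorem 2.** *For every connected graph, every $J\ge1$ and every integer $W\ge4$,*
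$$\lceil J\tau\rceil+D-1\ \le\ K^*(J)\ \le\ K_{n^2+n}(J,W).$$
*The lower bound holds for every $\sigma$ and every $\epsilon<1$. In particular,*
$$\lim_{J\to\infty}\frac{K^*(J)}{J}=\frac n{\bar n}.$$

*Proof.* For the upper bound, put $\mu=\min\{1,\epsilon\sigma^3/(2p^{3/2})\}$ and $\rho=1-\mu/2$. Let
$$\Theta=\{(Q,u):\|Q\|\le\rho,\ \|u\|\le1-\rho\},\qquad F_{(Q,u)}(x)=Qx+u.$$
These maps satisfy the assumptions of Problem 2 with $d=n^2+n$. For each LAE, agent $i$ forms
$$Q_i=I-\tfrac12(A_i^\top A_i+\mu I),\qquad u_i=\tfrac\mu2A_i^\top b_i.$$
Since $\|A_i\|\le1$ and $\|b_i\|\le1$, this pair lies in $\Theta$. The fixed point of the averaged map is $\mu x_\mu$, where
$$x_\mu=(A^\top A+p\mu I)^{-1}A^\top b.$$
For each nonzero singular value $t$ of $A$,
$$\Big|\frac t{t^2+p\mu}-\frac1t\Big|\le\frac{p\mu}{\sigma^3}.$$
Since $\|b\|\le\sqrt p$, it follows that $\|x_\mu-A^\dagger b\|\le\epsilon/2$. Apply Theorem 1 with accuracy $\mu\epsilon/2$ and divide the outputs by $\mu$. The bound (4) does not involve $\sigma$ or $\epsilon$.

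For the lower bound, choose agents $i$ and $v$ at distance $D$. In the $j$-th LAE, give agent $i$ the equations $x=z_j$, and give all other agents zero data. The targets are then $z_1,\dots,z_J$. Let $z$ range over the unit sphere of the norm $\max_j\|z_j\|$ on $\mathbb R^{Jn}$.

By induction on $k$, the packet sent in cycle $k$ by an agent at distance $t\ge1$ from $i$ is determined by the first $k-t$ packets of $i$. The output of $v$ after $K$ cycles is therefore determined by the first $K-D+1$ packets of $i$. These packets are continuous in $z$.

If $(K-D+1)\bar n<Jn$, the Borsuk–Ulam theorem gives $z$ and $-z$ for which they coincide. Some pair of targets $z_j,-z_j$ is at distance $2$. So agent $v$ makes an error of at least $1$ in one of the two runs. This proves the lower bound, and the limit follows from (6). ∎

**Remark 1 (Polynomial maps).** Theorem 2 remains true if every $f_{i,k}$ must be a polynomial. The admissible data form a compact set, so the arguments that occur are bounded. Extend the maps continuously by Tietze's theorem, and approximate them uniformly by polynomials on a compact neighborhood of those arguments. By induction over the finitely many cycles, all packets and outputs converge uniformly.

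### B. Tasks that remain quadratic

The digits of one real number can hold an entire rounded matrix. One might therefore suspect that every task is cheap in this model. The next result shows that this is false.

**Proposition 1.** *Consider a continuous algorithm with $K$ cycles, run on $J$ admissible LAEs.*

*(a) Suppose the packets of agent 1 do not depend on the packets it receives. If the algorithm solves Problem 1 with $\epsilon\le1/6$, then $K\bar n\ge Jn(n+1)/2$.*

*(b) Suppose agent 1 outputs the smallest and largest eigenvalues of each $A^\top A$ with error less than $1/4$. Then $K\bar n\ge Jn(n+1)/4$, even with unrestricted interaction.*

*Proof.* Let $X=(X_1,\dots,X_J)$ range over the tuples of symmetric $n\times n$ matrices with $\max_j\|X_j\|=1$. This is the unit sphere of a space of dimension $Jn(n+1)/2$. Put
$$R(X_j)=\big(\tfrac12I+\tfrac14X_j\big)^{1/2}.$$
Agents other than 1 and 2 have zero data. All the LAEs below are admissible.

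(a) In the $j$-th LAE, give agent 1 the matrix $R(X_j)$ and a zero observation vector. If $K\bar n<Jn(n+1)/2$, its packets coincide for some $X$ and $-X$. Choose $j$ and a unit vector $w$ with $X_jw=\pm w$.

Give agent 2 the matrix $I/\sqrt2$ in every LAE, and the observation vector $w$. It produces the same output in the two runs. The two targets of the $j$-th LAE are $\frac{4}{3\sqrt2}w$ and $\frac4{5\sqrt2}w$. Their distance exceeds $1/3$, a contradiction.

(b) In the run $(X,X')$, give agent 1 the matrices $R(X_j)$ and agent 2 the matrices $R(-X'_j)$. All observation vectors are zero. If $2K\bar n<Jn(n+1)/2$, then for some $X$ the runs $(X,X)$ and $(-X,-X)$ produce the same packets at agents 1 and 2. They then produce the same packets at all agents.

By induction on the cycle, the run $(X,-X)$ produces these packets too. Agent 1 therefore gives the same output in $(X,X)$ and $(X,-X)$. In the first run every normal matrix is $I$. In the second, the $j$-th normal matrix is $I+X_j/2$, which has an eigenvalue $1/2$ or $3/2$ for some $j$. This is a contradiction. ∎

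Thus, in the worst case, estimating the eigenvalues used to tune an iterative method costs far more than solving the LAEs themselves.

**Remark 2 (On precision).** We claim no saving in bits or in local computation. The maps become very sensitive as $\epsilon$ decreases, and the map $g$ is built from a net of exponential size. Algorithm 1 is not robust to channel noise, and it may reveal the agents' data. The authors of [13] likewise caution that arbitrary continuous information may be an unrealistic resource. They also show that randomization makes recovery easy in their setting, so the deterministic worst-case guarantee is the substance of our result.

Theorem 2 settles the long-run rate in the model where bandwidth means packet dimension. It also shows that a larger lower bound on this rate must use a further restriction, such as finite precision, noise or bounded degree.

## V. Tracking LS solutions of time-varying LAEs

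Suppose now that a new $\sigma$-admissible LAE is given to the agents every $P$ cycles, where $P$ is a positive integer. No relation between consecutive LAEs is assumed. Packets may depend continuously on all the data received so far. An algorithm *tracks with error $\epsilon$ and delay $\Lambda$* if every agent outputs each target, with error at most $\epsilon$, within $\Lambda$ cycles of the arrival of that LAE.

**Theorem 3.** *The following hold on every connected graph.*

*(a) If $P\bar n\ge(1+\beta)n$ with $\beta\in(0,1]$, then for every $\sigma$ and every $\epsilon>0$, a periodic continuous algorithm tracks with error $\epsilon$ and delay*
$$\Lambda\le C\,P\,\frac{p^2}{\beta^2}\Big(\frac p\beta+\log_2n\Big),\tag{7}$$
*where $C$ is an absolute constant.*

*(b) If $P\bar n<n$, no continuous algorithm tracks with error less than $1$ and any finite delay.*

*Proof.* (a) Put $d=n^2+n$ and
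$$W=3+\Big\lceil\frac{32p}\beta\Big\rceil,\qquad J=\Big\lceil C_0\frac{p^2}{\beta^2}\Big(\frac p\beta+\log_2n\Big)\Big\rceil.$$
Then $(W+13p)/(W-3)\le1+\beta/2$. Moreover,
$$(W+13p)\,p\,\big(W+3+\log_2(Jd)\big)=O\Big(\frac{p^2}\beta\Big(\frac p\beta+\log_2n+\log_2C_0\Big)\Big),$$
with an absolute implied constant. For a sufficiently large absolute constant $C_0$, this quantity is at most $\beta J/2$. Hence
$$K_d(J,W)\le(1+\beta)J\tau\le JP.$$
The agents collect $J$ LAEs during one period of $JP$ cycles. They solve them by Theorem 2 during the next period, while collecting the following $J$. The delay is at most $2JP$.

(b) A tracking algorithm with delay $\Lambda$ solves Problem 1 in at most $JP+\Lambda$ cycles, by treating the $J$ given LAEs as the start of a stream. Theorem 2 then gives $JP+\Lambda\ge J\tau$ for every $J$. This forces $P\ge\tau$. ∎

**Remark 3 (Comparison with cyclic scheduling).** The schedule of [1] needs at least $q=\lceil n/\bar n\rceil$ cycles to transmit one guessed solution. Theorem 3 shows that one new LAE can be solved every $q+1$ cycles. For the largest example in [1], with $n=192$ and $\bar n=16$, the threshold is $12$ cycles per LAE. Transmitting the normal equations once would take $1170$ cycles.

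Unlike the tracking result of [1], ours lets the coefficient matrix change, and its error does not grow with the variation of the data. In exchange, it has the long delay (7), uses knowledge of the graph and needs the precision discussed in Remark 2.

## VI. Technical results

### A. A wrong guess halves the number of fractional entries

The rounding below uses thresholds that depend on a vector $y$. For any given $a$, all the vectors $y$ that round it poorly lie close together. The guess is chosen near them.

**Lemma 1.** *Let $\mathcal C\subset\mathbb R^N$ be compact and convex with $0\in\mathcal C$. Let $M\ge1$ and $\delta>0$. There are continuous maps $g:\mathbb R^M\to\mathcal C$ and $r:\mathbb R^M\times\mathcal C\to\mathbb R^M$ such that $\lfloor a_t\rfloor\le r_t(a,y)\le\lceil a_t\rceil$ for every $t$, and (2) holds.*

*Proof.* Choose $f_1,\dots,f_M\in\mathbb R^N$ such that any $N$ of them are linearly independent, for example on the moment curve. Scale them so that $|f_t^\top y|\le1/8$ on $\mathcal C$. There are finitely many sets of $N$ indices, so we can choose $\gamma\in(0,1/24]$ such that
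$$|f_t^\top w|\le4\gamma\text{ for at least }N\text{ indices }t\quad\Longrightarrow\quad\|w\|<\delta.\tag{8}$$
Define
$$u_t(a,y):=a_t-\lfloor a_t\rfloor-\tfrac12-f_t^\top y,\qquad r_t(a,y):=\lfloor a_t\rfloor+\operatorname{sat}\Big(\frac12+\frac{u_t(a,y)}{2\gamma}\Big).$$
Call an index $t$ *central* if $\operatorname{dist}(a_t,\mathbb Z)\ge1/4$. If $|u_t(a,y)|\le3\gamma$, then $t$ is central. If $t$ is not central, then $r_t(a,y)$ is the integer nearest to $a_t$. Hence $r$ is continuous and satisfies the stated bounds. Also, $r_t(a,y)$ is a non-integer exactly when $|u_t(a,y)|<\gamma$.

Choose a finite set $\mathcal Z\subset\mathcal C$ such that each $y\in\mathcal C$ has some $z\in\mathcal Z$ with $|f_t^\top(y-z)|\le\gamma$ for all $t$. Put
$$\Phi(a):=\sum_t\operatorname{sat}\big(4\operatorname{dist}(a_t,\mathbb Z)\big),\qquad\chi_z(a):=\sum_t\operatorname{sat}\Big(3-\frac{|u_t(a,z)|}\gamma\Big).$$
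The function $\Phi$ is continuous. So is $\chi_z$, because its $t$-th term vanishes unless $t$ is central. The number of central indices is at most $\Phi(a)$, and $\Phi(a)\le\nu(a)$. Define
$$w_z(a):=\operatorname{sat}\big(2\chi_z(a)-\Phi(a)-N+1\big),\qquad g(a):=\frac{\sum_{z\in\mathcal Z}w_z(a)\,z}{\max\{1,\sum_{z\in\mathcal Z}w_z(a)\}}.$$
This map is continuous and takes values in $\mathcal C$.

We prove the contrapositive of (2). Suppose $2\nu(r(a,y))\ge\nu(a)+N$. The set $\Gamma=\{t:|u_t(a,y)|<\gamma\}$ then satisfies
$$2|\Gamma|\ge\Phi(a)+N.$$
For a point $z\in\mathcal Z$ that approximates $y$ as above, $|u_t(a,z)|<2\gamma$ on $\Gamma$. Hence $\chi_z(a)\ge|\Gamma|$ and $w_z(a)=1$. It follows that $g(a)$ is a convex combination of the points of $\mathcal Z$ with positive weight.

Let $z$ be any such point, and put $\Gamma'=\{t:|u_t(a,z)|<3\gamma\}$. Then
$$2|\Gamma'|\ge2\chi_z(a)>\Phi(a)+N-1.$$
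Both $\Gamma$ and $\Gamma'$ consist of central indices, so
$$|\Gamma\cap\Gamma'|\ge|\Gamma|+|\Gamma'|-\Phi(a)>N-\tfrac12.$$
Thus $|f_t^\top(y-z)|<4\gamma$ for at least $N$ indices, and (8) gives $\|y-z\|<\delta$. Taking the convex combination yields $\|y-g(a)\|<\delta$. ∎

### B. Encoding a nearly integral vector

The next lemma combines the classical Vandermonde encoding of sparse vectors with positional notation.

**Lemma 2.** *Let $B,M,N$ be positive integers, and let $\mathcal A=\{a\in[-B,B]^M:\nu(a)\le N\}$. There are continuous maps $\operatorname{enc}:\mathbb R^M\to\mathbb R^{4N+1}$ and $\operatorname{dec}:\mathbb R^{4N+1}\to\mathbb R^M$ whose composition is the identity on $\mathcal A$.*

*Proof.* Let $\operatorname{enc}(a)$ consist of the real and imaginary parts of
$$\sum_{t=1}^Mt^k\exp(2\pi\mathrm i\,a_t),\qquad k=0,\dots,2N-1,$$
together with the number $\sum_t(2B+1)^ta_t$.

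Suppose $a,a'\in\mathcal A$ have the same encoding. The vector with entries $\exp(2\pi\mathrm i\,a_t)-\exp(2\pi\mathrm i\,a'_t)$ has at most $2N$ nonzero entries. It is annihilated by a Vandermonde matrix with $2N$ rows and distinct nodes, so it is zero.

Hence $a-a'$ has integer entries of magnitude at most $2B$, and $\sum_t(2B+1)^t(a_t-a'_t)=0$. Its first nonzero entry would have to be divisible by $2B+1$. Therefore $a=a'$.

The set $\mathcal A$ is a finite union of closed boxes, so it is compact. The inverse of $\operatorname{enc}$ on $\operatorname{enc}(\mathcal A)$ is thus continuous. Tietze's theorem extends it to $\mathbb R^{4N+1}$. ∎

### C. Summation at full rate

An exact sum on a tree uses one upward pass and one downward pass. An approximate sum can carry both in the same packets, at different scales, in the spirit of superposition coding [20].

**Lemma 3.** *Suppose each agent holds a vector in a known bounded subset of $\mathbb R^{N}$, and put $q=\lceil N/\bar n\rceil$. By continuous algorithms, all agents can compute the sum*

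*(a) exactly in at most $2(q+D-1)$ cycles;*

*(b) to any prescribed positive accuracy in at most $q+2D-1$ cycles.*

*Proof.* Fix a breadth-first spanning tree with root $o$ and height $H\le D$. Let $d_i$ be the depth of agent $i$, and let $i'$ be its parent. Split the vectors into $q$ portions of dimension $\bar n$, padding with zeros. Let $U_i^t$ be the sum of the $t$-th portions over the subtree of $i$. Put $U_i^t=0$ for $t\notin\{1,\dots,q\}$.

(a) Each agent $i\ne o$ sends $U_i^t$ in cycle $t+H-d_i$. Its children sent their sums one cycle earlier, so this is possible. The root knows all the totals after $q+H-1$ cycles. Relaying them down the tree takes $q+H-1$ more.

(b) Fix $\eta>0$, put $\zeta_i(k)=0$ for $k\le0$, and let
$$\zeta_o(k)=U_o^{k-H},\qquad\zeta_i(k)=\zeta_{i'}(k-1)+\eta\,U_i^{k-H+d_i}\quad(i\ne o).$$
The parent $i'$ knows its own earlier packet. After cycle $k$ it therefore recovers $U_i^{k-H+d_i}$ exactly, as $\big(\zeta_i(k)-\zeta_{i'}(k-1)\big)/\eta$. This is the portion that it needs for its own packet in cycle $k+1$. So the schedule is causal, and the root obtains the exact totals.

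Unrolling the recursion shows that $\zeta_{i'}(t+H+d_i-1)$ equals $U_o^t$ plus $\eta$ times at most $H-1$ bounded terms. Agent $i$ uses this packet as its estimate of the $t$-th portion of the total. The last such packet is sent by cycle $q+2H-1$. The error tends to zero uniformly as $\eta\to0$. ∎

## VII. Conclusion

In this paper, we determined the rate at which continuous algorithms with packets of dimension $\bar n$ can solve a stream of LS problems. On every connected graph, the optimal rate is one LAE per $n/\bar n$ cycles, whatever the conditioning and the accuracy. This gives the bandwidth threshold for tracking an arbitrarily time-varying LAE.

Our results do not settle the boundary case $P\bar n=n$, the optimal dependence of the delay on $p$ and $\beta$, or the exact cost of a single LAE. It also remains to determine how the rate changes when the sensitivity of the maps is bounded or the packets are noisy.

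## References

[1] S. Liu, "Scalable distributed least squares algorithm for linear algebraic equations via periodic scheduling," arXiv:2411.06883.

[2] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] X. Wang, J. Zhou, S. Mou, and M. J. Corless, "A distributed algorithm for least squares solutions," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] T. Yang, J. George, J. Qin, X. Yi, and J. Wu, "Distributed least squares solver for network linear equations," *Automatica*, vol. 113, 2020.

[5] J. Liu and B. D. O. Anderson, "Communication-efficient distributed algorithms for solving linear algebraic equations over directed graphs," in *Proc. IEEE Conf. Decision and Control*, 2020.

[6] L. Wang, Z. Ren, D. Yuan, and G. Shi, "Distributed solvers for network linear equations with scalarized compression," arXiv:2401.06332.

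[7] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus," *IEEE Control Syst. Mag.*, vol. 39, 2019.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[9] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[10] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, 1993.

[11] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," arXiv:1906.05832.

[12] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146.

[13] D. Krieg, E. Novak, and M. Ullrich, "How many continuous measurements are needed to learn a vector?" arXiv:2412.06468.

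[14] M. Ullrich, "A Borsuk–Ulam theorem for adaptive continuous measurements," arXiv:2610.33781.

[15] A. V. Aho, J. D. Ullman, and M. Yannakakis, "On notions of information transfer in VLSI circuits," in *Proc. ACM Symp. Theory of Computing*, 1983.

[16] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[17] K. Mount and S. Reiter, "The informational size of message spaces," *J. Economic Theory*, vol. 8, 1974.

[18] T. Feder, E. Kushilevitz, M. Naor, and N. Nisan, "Amortized communication complexity," *SIAM J. Comput.*, vol. 24, 1995.

[19] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[20] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.
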